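\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\R}{{\cal R}}

\begin{document}

\title{A short proof of the complexity rate analogy to Kamae-Weiss theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper concerns the subsequences selected by a fixed binary sequence \(y\).
In Takahashi (2011), it is proved that \(y\) turns every sequence of complexity rate one into a sequence of rate one given \(y\) exactly when \(y\) has rate zero, provided that \(y\) has positive density and has maximal complexity rate with respect to a computable probability.
We give a simpler proof, in which symmetry of information replaces the probability, arithmetic coding, and monotone complexity.
It also yields that, among all \(y\) with infinitely many ones, the above property is equivalent to rate zero together with positive lower density.
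For completeness we prove Takahashi's Martin-L\"of randomness analogy, under its original assumptions, by a classical argument.
\end{abstract}

\section{Introduction}
A binary sequence \(y\) selects from any other sequence the bits that stand at the ones of \(y\), and we ask when this selection preserves randomness.
In Kamae \cite{kamae73} and Weiss \cite{weiss71}, the question is answered for normal numbers.
In van Lambalgen \cite{lambalgen87}, an answer for Martin-L\"of random sequences is conjectured.
In Takahashi \cite{takahashi11}, two algorithmic analogies are obtained, one for Martin-L\"of randomness and one for complexity rate; the same proofs appear in \cite{takahashi12}.
Our main purpose is to simplify the proof of the complexity rate analogy.

We keep the notation of \cite{takahashi11}.
The sets of finite and infinite binary sequences are \(S\) and \(\Omega\), the length of \(s\in S\) is \(|s|\), and \(x_1^n:=x_1\cdots x_n\).
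For \(y\in\Omega\), let \(\tau(1)<\tau(2)<\cdots\) be the positions of its ones and put
\[
w(n):=\sum_{i=1}^n y_i,\qquad
x/y:=x_{\tau(1)}x_{\tau(2)}\cdots,\qquad
x_1^n/y_1^n:=x_{\tau(1)}\cdots x_{\tau(w(n))}.
\]
Thus \(|x_1^n/y_1^n|=w(n)\).
The classical result, which we quote only as background, reads as follows.

\begin{theorem}[Kamae-Weiss]
If \(\liminf_n w(n)/n>0\), these are equivalent:\\
(i) \(y\) has Kamae entropy zero.\\
(ii) \(x/y\) is normal whenever \(x\) is normal.
\end{theorem}
Here (i) means that every stationary measure obtained as a limit of block frequencies along a subsequence of prefixes of \(y\) has entropy zero.
The conjecture in \cite{lambalgen87} replaces (i) by \(\lim_n K(y_1^n)/n=0\), and normality by Martin-L\"of randomness.

We write \(K(a|b)\) for the prefix Kolmogorov complexity, i.e., the length of a shortest program for \(a\) given \(b\) on a fixed optimal machine whose halting programs form a prefix-free set for each \(b\).
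The condition is omitted when it is empty.
The {\it complexity rate} of \(x\) is \(\lim_n K(x_1^n)/n\), if the limit exists.
We freely use that descriptions can be concatenated and that a string of length \(n\) can be described in \(n+O(\log n)\) bits.
Beyond this, the one theorem on complexity that we need is the Kolmogorov-Levin symmetry of information \cite{ZL70,LV2008}:
\[
K(a,b)=K(a)+K(b|a)+O(\log N)\quad\text{for all }a,b\in S\text{ with }|a|,|b|\leq N.
\]
If \(a\) can be computed from \(b\) and \(O(\log N)\) further bits, then the left side equals \(K(b)+O(\log N)\), and so
\begin{equation}\label{si}
K(b|a)=K(b)-K(a)+O(\log N).
\end{equation}

\section{Results}
Propositions 1 and 2 are numbered as in \cite{takahashi11}.
The new proof is that of Proposition 2, together with Lemma 1, and it does not depend on Proposition 1.

Let \(P\) be a probability on \(\Omega\), and let \(P(s)\) be the probability of the sequences that extend \(s\).
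We call \(P\) computable if \(P(s)\) is a computable real uniformly in \(s\).
For \(A\subset S\), let \(\tilde{A}\) be the set of sequences with a prefix in \(A\).
A \(P\)-test is a uniformly recursively enumerable (r.e.) family \(U_n\subset S\) with \(P(\tilde{U}_n)<2^{-n}\), and a sequence is Martin-L\"of random for \(P\) if it lies outside \(\cap_n\tilde{U}_n\) for every \(P\)-test \cite{martin-lof66}.
As usual, we may take each \(U_n\) to be prefix-free.
We write \(\R\) for the random sequences of the uniform measure \(\lambda\), and \(\R^y\) for the same class relative to the oracle \(y\).

\begin{proposition}[Takahashi]
Let \(y\) have infinitely many ones and be Martin-L\"of random for a computable probability \(P\).
Then these are equivalent:\\
(i) \(y\) is computable.\\
(ii) \(x/y\in\R^y\) for every \(x\in\R\).
\end{proposition}
The second half of the proof is the interval argument of Zvonkin and Levin \cite{ZL70} and Kautz \cite{kautz91}, written out directly; see also Bienvenu and Porter \cite[Section 3]{BP11}.

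\medskip\noindent
Proof) (i)\(\Rightarrow\)(ii).
The map \(x\mapsto x/y\) is computable and preserves \(\lambda\), so the preimage of a \(\lambda\)-test is a \(\lambda\)-test.
Hence the map sends \(\R\) into \(\R=\R^y\).

(ii)\(\Rightarrow\)(i).
Assign \([0,1]\) to the empty string, and cut each closed interval \(I(s)\) into closed intervals \(I(s0)\) and \(I(s1)\), from left to right, of lengths \(P(s0)\) and \(P(s1)\).
The endpoints are uniformly computable, and incomparable strings have intervals with disjoint interiors.
Let \(J:=\cap_n I(y_1^n)\).
If \(J\) has a rational interior point \(q\), then \(y\) is computable: to find \(y_1^n\), search for the unique \(s\) of length \(n\) with \(q\) in the interior of \(I(s)\).

Otherwise \(J\) is a single point \(z\).
A binary expansion \(x\) of \(z\) is computable from \(y\), since either \(z\) is a dyadic rational or each bit is eventually decided by the shrinking intervals \(I(y_1^n)\).
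So \(x/y\notin\R^y\), and by (ii) \(x\in\cap_n\tilde{U}_n\) for a prefix-free \(\lambda\)-test \((U_n)\).
Let \(G_n\) be the union, over \(t\in U_{n+2}\), of the open intervals with center \(0.t\) and length \(4\cdot 2^{-|t|}\).
It contains \(z\) and has Lebesgue measure less than \(2^{-n}\).
The sets \(V_n:=\{s\mid I(s)\subset G_n\}\) are uniformly r.e.\ by compactness, and each contains a prefix of \(y\).
Summing the lengths of \(I(s)\) over the minimal strings of \(V_n\) gives \(P(\tilde{V}_n)<2^{-n}\).
This contradicts the randomness of \(y\).
\qed

\medskip
We turn to complexity rate.
As in \cite{takahashi11}, the plan is to compress \(y\) and apply the selection to the result.
For the compression we simply write shortest programs one after another.
Up to minor changes this is the code described by Barmpalias and Lewis-Pye \cite[Section 1.1]{BL19}, a version of the block coding of G\'acs \cite{gacs86}; see also Ryabko \cite{ryabko86} and Doty \cite{doty06}.
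We prove what we need about it.

\begin{lemma}\label{code}
Let \(K(y_1^n)/(\sqrt{n}\log n)\to\infty\), and put \(Y_k:=y_1^{k^2}\).
There are a sequence \(x\) of complexity rate one and integers \(l_k\) such that
\[
l_k=K(Y_k)+O(k\log k)\quad\text{and}\quad K(x_1^{l_k}|Y_k)=O(k\log k).
\]
\end{lemma}
Proof)
Let \(p_k\) be a shortest program for \(Y_k\) given \(Y_{k-1}\), where \(Y_0\) is empty.
Only \(2k-1\) bits are new, so \(|p_k|=O(k)\).
Put
\[
x:=p_1p_2\cdots,\qquad l_k:=|p_1\cdots p_k|.
\]
By (\ref{si}), \(|p_k|=K(Y_k)-K(Y_{k-1})+O(\log k)\), and summing gives the formula for \(l_k\).
In particular \(k\log k=o(l_k)\), and \(x\) is infinite.

The programs are self-delimiting, so by running them in turn we compute \(Y_k\) from \(k\) and any \(x_1^m\) with \(m\geq l_k\).
Hence, for \(l_k\leq m<l_{k+1}\),
\[
K(x_1^m)\geq K(Y_k)-O(\log k)\geq m-O(k\log k)=m-o(m),
\]
so \(x\) has rate one.
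The same decoding lets us apply (\ref{si}) again:
\begin{align*}
K(x_1^{l_k}|Y_k)&=K(x_1^{l_k})-K(Y_k)+O(\log k)\\
&\leq l_k-K(Y_k)+O(\log k)=O(k\log k).
\end{align*}
\qed

In \cite{takahashi11}, the next proposition is stated for \(y\) with \(\lim_n w(n)/n>0\) that has {\it maximal complexity rate} with respect to a computable \(P\).
This means that \(K(y_1^n)/n\) and \(-\frac{1}{n}\log_2 P(y_1^n)\) converge to the same limit.
Every such \(y\) satisfies our assumptions.

\begin{proposition}\label{main}
Assume that \(\lim_n K(y_1^n)/n\) exists and \(\liminf_n w(n)/n>0\).
Then these are equivalent:\\
(i) \(\lim_n K(y_1^n)/n=0\).\\
(ii) Every \(x\) with \(\lim_n K(x_1^n)/n=1\) satisfies \(\lim_n K(x_1^n/y_1^n\,|\,y_1^n)/w(n)=1\).
\end{proposition}
Proof) (i)\(\Rightarrow\)(ii).
We can describe \(x_1^n\) by giving \(y_1^n\), the selected bits, and the other \(n-w(n)\) bits:
\[
K(x_1^n)\leq K(y_1^n)+K(x_1^n/y_1^n\,|\,y_1^n)+n-w(n)+O(\log n).
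\]
If \(x\) has rate one, then (i) gives \(K(x_1^n/y_1^n\,|\,y_1^n)\geq w(n)-o(n)\).
The upper bound \(w(n)+O(\log n)\) always holds, and \(n=O(w(n))\), so (ii) follows.

(ii)\(\Rightarrow\)(i).
Suppose that \(y\) has rate \(h>0\), and fix \(0<\varepsilon<h\leq 1\).
Take \(x\) and \(l_k\) from Lemma \ref{code}.
Since \(l_k\geq\varepsilon k^2\) for large \(k\), we have, on taking \(n=k^2\),
\begin{equation}\label{known}
K(x_1^{\lfloor\varepsilon n\rfloor}|y_1^n)=o(n)\quad\text{along an infinite set of }n.
\end{equation}
For these \(n\), describe \(x_1^{\lfloor\varepsilon n\rfloor}\) and list the selected bits that come after it:
\[
K(x_1^n/y_1^n\,|\,y_1^n)\leq w(n)-w(\lfloor\varepsilon n\rfloor)+o(n).
\]
As \(y\) has positive lower density, the right side is eventually at most \(w(n)-\delta n\leq(1-\delta)w(n)\) for some \(\delta>0\).
Since \(x\) has rate one, (ii) fails.
\qed

\medskip
This completes the proof of both results of \cite{takahashi11}.
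By changing a few bits we can also dispense with the assumptions of Proposition \ref{main}.

\begin{proposition}\label{general}
Let \(y\) have infinitely many ones.
Then these are equivalent:\\
(i) \(\lim_n K(y_1^n)/n=0\) and \(\liminf_n w(n)/n>0\).\\
(ii) Statement (ii) of Proposition \ref{main} holds.
\end{proposition}
Proof) (i)\(\Rightarrow\)(ii) is part of Proposition \ref{main}.

(ii)\(\Rightarrow\)(i).
If \(u,v\in\Omega\) differ on a set of density zero, then
\begin{equation}\label{sparse}
K(u_1^n|v_1^n)=o(n)\quad\text{and}\quad K(u_1^n)=K(v_1^n)+o(n),
\end{equation}
because \(d=o(n)\) positions can be specified in \(\log_2\binom{n}{d}+O(\log n)=o(n)\) bits.
Fix a sequence \(r\) of rate one; \(\lambda\)-almost every sequence will do.

Suppose first that \(\liminf_n w(n)/n=0\).
Choose \(n_1<n_2<\cdots\) so that \(a_j:=w(n_j)\) satisfies \(a_{j+1}\geq 2a_j>0\) and \(a_j/n_j\to 0\).
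Obtain \(x\) from \(r\) by writing 0 at the positions \(\tau(a_j+1),\ldots,\tau(2a_j)\) for each \(j\); these all exceed \(n_j\).
For \(n_j<n\leq n_{j+1}\), at most \(a_1+\cdots+a_j\leq 2a_j=o(n)\) of the first \(n\) bits are changed, so \(x\) has rate one by (\ref{sparse}).
For \(n=\tau(2a_j)\), the string \(x_1^n/y_1^n\) has length \(2a_j\) and ends in \(a_j\) zeros, so its complexity is at most \(a_j+O(\log a_j)\).
This contradicts (ii).
Hence \(y\) has positive lower density.

Suppose next that \(\limsup_n K(y_1^n)/n>\varepsilon>0\).
This upper limit is the same along the squares, since \(K(y_1^n)\leq K(y_1^{k^2})+O(k)\) for \(k=\lfloor\sqrt{n}\rfloor\).
Obtain \(u\) from \(y\) by writing \(r_j\) at position \(\lfloor j^{3/2}\rfloor\) for each \(j\).
Then \(u_1^n\) determines the first \(\lfloor n^{2/3}\rfloor\) bits of \(r\), so \(K(u_1^n)\geq(1-o(1))n^{2/3}\) and Lemma \ref{code} applies to \(u\).
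By (\ref{sparse}), the resulting \(x\) and \(l_k\) satisfy
\[
l_k=K(y_1^{k^2})+o(k^2)\quad\text{and}\quad K(x_1^{l_k}|y_1^{k^2})=o(k^2).
\]
Thus \(l_k\geq\varepsilon k^2\) for infinitely many \(k\), and (\ref{known}) holds.
As shown above, this contradicts (ii).
\qed

\begin{example}
Let \(r\) have rate one.
Put \(y_i=r_i\) if \((2j)!<i\leq(2j+1)!\) for some \(j\), and \(y_i=1\) otherwise.
Then \(K(y_1^n)/n\) has lower limit 0 and upper limit 1, so \(y\) does not have maximal complexity rate with respect to any probability.
Proposition \ref{general} shows that (ii) fails for this \(y\).
\end{example}

\begin{example}\label{rare}
Under \(P\), let the bits be independent with \(P(y_i=1)=1/(i+1)\).
This measure has no atoms.
By the Borel-Cantelli lemma, almost every \(y\) is a noncomputable sequence that satisfies the assumptions of Proposition 1 and has \(\inf_n P(y_{n+1}\mid y_1^n)=0\).
\end{example}

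\section{Discussion}
In \cite{takahashi11,takahashi12}, the sequence that refutes (ii) of Proposition \ref{main} is an arithmetic code of \(y\).
That route needs a computable probability that matches the complexity of \(y\), control of the code length in both encoding and decoding, and a passage from prefix complexity to monotone complexity and back.
Shortest programs match the complexity of \(y\) by definition, and they are decoded by running them.
No encoder has to be analyzed, since by (\ref{si}) any nearly shortest description of a string is simple given that string.
The proof therefore comes down to two uses of (\ref{si}).
The idea of testing \(y\) on its own compression is Takahashi's, and the code is known \cite{BL19}, as is the telescoping sum (see, e.g., \cite[Lemma 2.4]{GMSW17}).
Our contribution is to combine them, and to deduce Proposition \ref{general}.

For Proposition 1 we claim no new method.
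The proof in \cite{takahashi11} passes through the assertion that \(\inf_n P(y_{n+1}\mid y_1^n)>0\) for random \(y\), which fails in Example \ref{rare}.
The proposition itself is correct, and the classical argument given above needs neither that step nor the Levin-Schnorr theorem.

In all three propositions the selected sequence is judged with \(y\) given.
The conjecture of van Lambalgen concerns randomness without an oracle, and we make no claim about it.

\end{document}
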